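# How Many Fake Users Can a Recommender System Tolerate? Bounds on Average Precision When Fake Users Rate Few Items

Claude

*Autonomous unpublished manuscript*

## Abstract

PORE makes any recommender algorithm provably robust by voting over samples of $s$ of the $n$ genuine users. Its certificate for top-$N$ lists vanishes at about $(n/s)\ln(N+1)$ fake users. Its authors asked how much is gained if each fake user rates only $b$ of the $m$ items, and whether a large fraction of fake users can be tolerated.

We study both questions for average Precision@$N$, in expectation over a random train/test split that the attacker sees. The benchmark is the base algorithm on a clean sample with a third of the training ratings withheld. Let $\beta=b\ln(2m/b)$. Under mild size conditions, the number of fake users that the best generic defense tolerates has order

$$\frac ns\Big(1+\frac{nN}{\beta}\Big),$$

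provided this number is $o(n)$. Well below it, the precision loss tends to zero. Well above it, every defense can be driven to precision near 0 on an instance whose benchmark is near 1. In a stated parameter range, which includes majorities of fake users, we also determine the optimal loss up to a constant factor. Our defense makes exponentially many calls to the base algorithm, which is unavoidable with oracle access alone.

## 1 Introduction

In a data poisoning attack, an attacker adds $e$ fake users to a recommender system and chooses their ratings. PORE [1] gives a guarantee against all such attacks. It trains a base algorithm on many samples of $s$ users and recommends the items with the most votes. The guarantee relies on samples that contain no fake user, and these become rare once $e$ exceeds $n/s$. Node-aware bi-smoothing [2] limits each fake user to $b$ ratings and reports better certificates. It also relies on samples from which every fake rating has been removed.

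Jia et al. [1] leave open how much a bound on $b$ can give, and whether anything can be guaranteed against a large fraction of fake users. Both questions concern all possible defenses, so they call for lower bounds as well as algorithms.

**Our work:** A defense could try to recognize good samples by testing them on held-out ratings. The attacker of [1], however, knows those ratings. Fake users can carry them into the sample, so that a poisoned model passes the test and recommends nothing useful.

We show that the amount of information the fake users can carry decides the outcome. One fake user holds about $\beta=b\ln(2m/b)$ nats, and a sample contains about $es/n$ fake users. Passing the test falsely for most genuine users takes about $nN$ nats. The two amounts meet at $e\approx n^2N/(s\beta)$.

Our results concern average precision over a random split, measured against the benchmark of Section 3. For this summary, assume a constant number of rating scores and $\ln(n+e)=O(\beta)$.

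- **A defense (Theorem 1).** For every base algorithm, rating matrix and attack with $e\ge n/s$, the precision loss is at most $O(\Lambda)+\exp(-es/(n+e))$, where
$$\Lambda=\sqrt{\frac1N\Big(\ln\big(1+\tfrac en\big)+\frac{es\beta}{n^2}\Big)}.$$
- **A collapse threshold (Theorem 2).** Suppose $m/N$ is large and $\min(e,n)$ is a large multiple of $(n/s)(1+nN/\beta)$. Then no defense keeps non-trivial precision on all instances. For a single designated user and $b\ge N$, a large multiple of $n/s$ already suffices.
- **The optimal rate (Theorem 3).** Every defense loses $\Omega(\min\{1,\Lambda\})$ on some instance. This requires that $b/N$ and $es/(n+e)$ exceed an absolute constant, and that $s\beta\ge n$ or $e\ge n$.

Thus bounding $b$ helps the average user as soon as $\beta\ll nN$, and then by a factor of order $nN/\beta$. For $b\ge N$, it does not improve the order $n/s$ for a worst-case individual user.

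## 2 Background

**PORE's certificate:** Write $n'=n+e$. Theorem 1 of [1] certifies a non-zero intersection size only if some item probability exceeds $\sigma/N$, where

$$\sigma=\frac sn\left(\binom{n'-1}{s-1}\Big/\binom{n-1}{s-1}-1\right).$$

Item probabilities are at most $s/n$, and the ratio of binomial coefficients is at least $(1+e/n)^{s-1}$. The certificate is therefore zero for every user and every split once $(1+e/n)^{s-1}\ge N+1$.

**Probabilistic tools:** We use Pinsker's inequality, Hoeffding's inequality, and Hoeffding's comparison theorem [16]. The last says that a convex function of a sample sum has no larger expectation without replacement than with replacement. We also use the following Chernoff bound. If $Y$ is binomial with mean at least $AN/4$ and $A\ge8$, then

$$\Pr[Y<N]\le\exp(-AN/32).\tag{1}$$

## 3 Problem Formulation

**Data:** The rows of the matrix are labelled $1,\dots,n'$, and an unknown set $\mathcal U$ of $n$ rows is genuine. An arbitrary matrix $G$ holds all ratings of the genuine users, with scores in a finite set $\mathcal R$. Each rating independently becomes a *test* rating with probability $1/4$ and a *training* rating otherwise. This is the 75/25 protocol of [1], with independent coins. Let $\mathcal E_u$ be the set of test items of user $u$.

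**Threat model:** The attacker knows $G$, the split, the base algorithm and the defense, but not the defense's coins. It fills each of the other $e\ge1$ rows with at most $b$ ratings, where $1\le b\le m$. Rows may be left empty, and $b=m$ is the threat model of [1].

The defense receives the matrix $M'$ of training ratings and fake ratings. For each row $u$, it outputs a list $\mathcal T_u$ of at most $N$ items not rated in that row. Its precision is

$$\mathrm{Prec}=\frac1{nN}\sum_{u\in\mathcal U}\mathbb E\,|\mathcal T_u\cap\mathcal E_u|.$$

**Benchmark:** A base algorithm $\mathcal A$, possibly randomized, takes some labelled rows and one of their labels, and returns a ranking of all items.

Mark each training rating independently as a *validation* rating with probability $1/3$, and call the others *fitting* ratings. For a set $X$ of rows, run $\mathcal A$ for user $u$ on the fitting ratings of $X\cup\{u\}$. Let $S_u(X)$ consist of the first $N$ ranked items that are not training items of $u$, or all such items if there are fewer. For $1\le s\le n$, the benchmark is

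$$p=\frac1{nN}\sum_{u\in\mathcal U}\mathbb E\,|S_u(X)\cap\mathcal E_u|,\qquad X\text{ a uniform }s\text{-subset of }\mathcal U.$$

**Definition 1 (Optimal loss).** An *instance* consists of $\mathcal A$, $\mathcal U$, $G$ and an attack. Define
$$\mathrm{Loss}^*=\inf_{\text{defenses}}\ \sup_{\text{instances}}\,(p-\mathrm{Prec}).$$
A defense knows all numerical parameters and a full description of $\mathcal A$, and has unlimited computation.

Throughout, we write

$$\ell=\ln(1+e/n),\qquad \beta=b\ln(2m/b),\qquad \kappa=b\ln(3|\mathcal R|m/b)+\ln(2n').$$

There are at most $\exp(\kappa)/2$ labelled rows with at most $b$ ratings. If $|\mathcal R|=O(1)$ and $\ln n'=O(\beta)$, then $\kappa=\Theta(\beta)$.

## 4 Our Defense

### 4.1 Overview

We draw one small pool of rows and use its $s$-subsets as candidate samples. The attacker can then affect the candidates' rankings only through the few fake rows in the pool.

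Choosing one candidate for everybody would let a fake majority outvote the genuine users. Letting each user choose freely would overfit that user's few validation ratings. We therefore fit a shared prior over the candidates, and each user tilts it using their own validation ratings. The prior maximizes a sum of logarithms, which limits the influence of any group of rows.

### 4.2 The Algorithm

Let $v_u(X)$ count the validation items of $u$ that are passed over while $S_u(X)$ is collected from the top of the ranking. If the list has fewer than $N$ items, count all validation items of $u$. The defense can compute $v_u(X)$.

The parameters are an integer $1\le k\le e$, a number $\eta\in(0,1)$, and $w=\min\{1/2,n/n'\}$.

1. Mark validation ratings in every row of $M'$. Draw one random seed for all runs of $\mathcal A$.
2. Order the rows uniformly at random. The *pool* consists of the first $s+k$ rows, and the *candidates* are its $s$-subsets.
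3. A sequence $\mathbf X=(X_1,\dots,X_L)$ of candidates, with $L\ge1$, defines a prior $\pi$. Start with the point mass at $X_1$. For $j=2,\dots,L$, multiply the current prior by $1-w$ and add mass $w$ at $X_j$. Put
$$Z_u=\sum_X\pi(X)(1+\eta)^{v_u(X)},\qquad \Psi(\mathbf X)=\sum_{u=1}^{n'}\ln Z_u.$$
Choose a sequence maximizing $\Psi(\mathbf X)-2k\kappa L$. One exists because $\Psi$ is bounded.
4. For each $u$, draw $X$ with probability $q_u(X)=\pi(X)(1+\eta)^{v_u(X)}/Z_u$ and output $S_u(X)$.

### 4.3 The Guarantee

**Theorem 1.** *Let $k\ge4es/n$ be an integer. Run the defense with $\min(k,e)$ in place of $k$ and a suitable $\eta$ depending only on the parameters. On every instance,*

$$p-\mathrm{Prec}\le7\sqrt{\frac{\ell+k\kappa/n}{N}}+\exp\Big(-\frac{kn}{4n'}\Big).$$

*Proof.* See Appendix A. ∎

For example, fix $s$, $m$, $N$, $\mathcal R$ and the fraction $\phi<1$ of fake rows. Let $n\to\infty$ with $k=\lceil\sqrt n\,\rceil$. The bound tends to $7\sqrt{\ln(1/(1-\phi))/N}$. For long lists, it is non-trivial even when most users are fake.

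## 5 Limits of Any Defense

### 5.1 Collapse

Our hard instances store a *key* in the ratings of a small group of users. The base algorithm reads the key, which tells it what the other users like. The attacker adds groups holding other keys that explain the training ratings equally well.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following hold whenever $m\ge C_\delta N$.*

*(a) If $\min(e,n)\ge C_\delta\frac ns\big(1+\frac{nN}\beta\big)$, then every defense has an instance with $p\ge1-\delta$ and $\mathrm{Prec}\le\delta$.*

*(b) If $b\ge N$ and $\min(e,n)\ge C_\delta n/s$, the same conclusion holds for the benchmark and precision of one designated genuine user.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $e^*=\frac ns(1+nN/\beta)$. Consider parameters with $\kappa=O(\beta)$, $m/N\to\infty$ and $e^*=o(n)$. Then $\mathrm{Loss}^*\to0$ if $e/e^*\to0$, and $\mathrm{Loss}^*\to1$ if $e/e^*\to\infty$.*

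*Proof.* The second claim follows from Theorem 2(a). For the first, we may pass to a subsequence on which $nN/\beta$ is bounded or tends to infinity.

If it is bounded, then $es/n\to0$. Using one uniform sample of $s$ rows loses at most $es/n$. If it tends to infinity, apply Theorem 1 with $k\ge4es/n$ chosen so that $k\to\infty$ and $k=o(nN/\beta)$. ∎

### 5.2 The Optimal Rate

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose $b\ge CN$ and $es/n'\ge C$, and suppose that $s\beta\ge n$ or $e\ge n$. Then*

$$\mathrm{Loss}^*\ge c\,\min\left\{1,\sqrt{\frac{\ell+es\beta/n^2}{N}}\right\}.$$

*Proof.* See Appendix C. ∎

**Corollary 2.** *If in addition $\kappa=O(\beta)$ and $es/n'\ge\ln(nN)$, then this lower bound is tight up to a constant factor.*

*Proof.* Take $k=\lceil4es/n\rceil\le5es/n$ in Theorem 1. The exponential term is at most $1/(nN)$, which the first term dominates. ∎

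### 5.3 The Number of Base Recommenders

Our defense calls $\mathcal A$ up to $n'\binom{s+k}{k}$ times. A standard hidden-set argument shows that exponentially many calls are needed when $\mathcal A$ is only an oracle.

**Proposition 1.** *Let $L\ge8$ be an integer with $L^2N\le b$. Suppose a defense accesses $\mathcal A$ only through at most $T$ oracle calls. Then on some instance,*
$$p-\mathrm{Prec}\ge1-1/L-\exp(-L/32)-T(n/n')^s.$$

*Proof.* Choose $\mathcal U$ uniformly. Every row rates each of the first $L^2N$ items independently with probability $1/L$, and the attacker deletes each fake rating with probability $1/4$. Then $M'$ is independent of $\mathcal U$.

Build $G$ and $\mathcal U$ into $\mathcal A$. On a call with at least $s$ labels, all genuine, it ranks the user's rated items first. On any other call it returns a fixed ranking. By (1), the average of $p$ is at least $1-\exp(-L/32)$.

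Now run the defense with an oracle that always returns the fixed ranking. Each recommended item is a test item with probability at most $1/(4L-3)\le1/L$. The calls are independent of $\mathcal U$, so the real oracle changes some answer with probability at most $T(n/n')^s$. Averaging over instances completes the proof. ∎

## 6 Related Work

**Certified defenses:** PORE [1] extends the bagging certificate for classifiers [3]. Rose and Oprea [4] recover that classifier certificate, with an exactness result, in a general framework. Node-aware bi-smoothing [2] is the closest work on bounded fake ratings. Its certificates depend on the probability of deleting all fake ratings, which decays exponentially in $e$ at fixed deletion rates. These works certify particular smoothed predictors, whereas our lower bounds cover all defenses.

The lethal dose conjecture [5] proposes $n/s$ as the limit for a single prediction. Theorem 2(b) has that scale. Theorem 1 shows that average precision can survive far beyond it.

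**Manipulation-resistant recommendation:** Using a user's own feedback as trusted data is an established idea. It appears in the influence limiter [6], DSybil [7], and collaborative prediction with expert advice [9], which tolerates a dishonest majority. Those guarantees are online, with feedback arriving after predictions. Van Roy and Yan [8] bound the effect of manipulation on linear collaborative filtering. Our setting is offline, the base algorithm is arbitrary, and the attacker knows every rating in advance.

**Techniques:** Hopkins et al. [10] handle malicious noise by running a learner on all subsets of a sample and validating the results. Charikar et al. [11] use a little trusted data to choose from a list of candidates. Dwork et al. [12] control holdout reuse by description length. Our prior is built like the greedy mixtures of Li and Barron [13]. Theorem 3 uses Assouad's method [14] and a Metropolis step [15]. Our contribution is to adapt these tools to an attacker who can write the holdout into the sample, and to prove that the resulting bounds match.

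## 7 Discussion and Limitations

**Type of guarantee:** PORE certifies each user for a fixed split. Theorem 1 averages over users and needs the split to be random. Theorem 2(b) shows that the averaging over users is necessary in this model. Our benchmark also trains on only two thirds of the training ratings.

**Practicality:** Theorem 1 identifies what is possible with unlimited computation. Its constants are not optimized, and its bound is vacuous for top-10 lists on MovieLens-1M.

**Specific base algorithms:** The base algorithms in our lower bounds are artificial. They limit transformations that must work for every base algorithm, as PORE does. They do not rule out better guarantees for a particular algorithm.

**Remaining ranges:** We do not determine the rate when both $e<n$ and $s\beta<n$, when $b<CN$, or when $es/n'<\max\{C,\ln(nN)\}$.

## 8 Conclusion and Future Work

Under the conditions of Corollary 1, the best generic defense preserves average precision up to order $(n/s)(1+nN/\beta)$ fake users, and no further. The gain from bounding fake ratings is governed by the information those ratings can hold. Two questions remain: closing the ranges listed above, and finding natural base algorithms for which the threshold can be reached efficiently.

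## A Proof of Theorem 1

**The pool contains a clean candidate:** Let $\mathcal S$ be the event that the pool has at most $k$ fake rows, and let $\delta_k=\exp(-kn/(4n'))$.

If $k\ge e$, we replace $k$ by $e$. Then $\mathcal S$ is certain, and the first term of the bound only decreases. Otherwise, let $F$ count the fake rows in the pool and put $\phi=e/n'$. The comparison theorem gives $\mathbb E\,2^F\le(1+\phi)^{s+k}$. Since $\phi s\le(1-\phi)k/4$,

$$\Pr[F>k]\le(1+\phi)^s\Big(\frac{1+\phi}2\Big)^k\le\exp\Big(\phi s-\frac{k(1-\phi)}2\Big)\le\delta_k.$$

In both cases $es/n\le k\le e$. Define

$$\xi=\frac{\ell+k\kappa/n}N,\qquad\eta=\sqrt{3\xi},\qquad\mu=\ln(1+\eta),\qquad\lambda=-\ln(1-\eta).$$

We may assume $\xi<1/49$, since otherwise the claim is trivial. We will use $\mu\le\eta\le\lambda$ and $\mu\ge(1-\eta)\lambda$.

Let $X^*$ be the set of the first $s$ genuine rows in the random order. It is a uniform $s$-subset of $\mathcal U$, and on $\mathcal S$ it is a candidate. Write $t_u(X)=|S_u(X)\cap\mathcal E_u|$ and $V^*=\sum_{u\in\mathcal U}v_u(X^*)$.

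**A stopped random walk:** Condition on the seed, the genuine fitting ratings, and the relative order of the genuine rows. Each remaining genuine rating is then a validation or a test rating, according to an independent fair coin.

Fix a ranking for $u\in\mathcal U$ that does not depend on these coins. Read it from the top, stopping at the $N$-th non-training item or at the end. Let $v$ and $t$ count the validation and test items read so far. Both $v-t$ and $(1+\eta)^v(1-\eta)^t$ are martingales, and the stopping time is bounded. Hence

$$\mathbb E\,v_u=\mathbb E\,t_u,\qquad\mathbb E\,(1+\eta)^{v_u}(1-\eta)^{t_u}=1.\tag{2}$$

In particular, $\mathbb EV^*=nNp$. The event $\mathcal S$ depends only on which positions in the order are genuine, so it is independent of $V^*$.

**Bounding overfitting for all attacks at once:** Keep the same conditioning. On $\mathcal S$, the pool consists of some $f\le k$ labelled fake rows and the first $s+k-f$ genuine rows. Its fitting ratings therefore have at most $(1+\exp(\kappa)/2)^k\le\exp(k\kappa)$ possible values.

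For each possible pool $P$ and each sequence $\mathbf X$ of its candidates, define

$$Y(P,\mathbf X)=\prod_{u\in\mathcal U}\sum_X\pi(X)(1+\eta)^{v_u(X)}(1-\eta)^{t_u(X)}.$$

For fixed $P$ and $\mathbf X$, the factors are independent, and each has mean 1 by (2). Put $J=2\ln\binom{s+k}k$ and

$$W=\sum_{P,\mathbf X}\exp(-k\kappa-J|\mathbf X|)\,Y(P,\mathbf X).$$

Since $\binom{s+k}k\ge2$, the weights sum to at most 1, and so $\mathbb EW\le1$. On $\mathcal S$, the actual pool and the chosen sequence, of length $L$, satisfy $\ln Y\le k\kappa+JL+W$. This holds however the attack depends on the split.

For the chosen sequence, let

$$\Psi_{\mathcal U}=\sum_{u\in\mathcal U}\ln Z_u,\qquad H=\sum_{u\in\mathcal U}\sum_Xq_u(X)t_u(X).$$

Then $\mathbb EH=nN\cdot\mathrm{Prec}$. The factor of $Y$ for user $u$ equals $Z_u\,\mathbb E_{X\sim q_u}(1-\eta)^{t_u(X)}$. Jensen's inequality gives $\ln Y\ge\Psi_{\mathcal U}-\lambda H$. Thus, on $\mathcal S$,

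$$\lambda H\ge\Psi_{\mathcal U}-JL-k\kappa-W.\tag{3}$$

**Comparison with appending $X^*$:** Work on $\mathcal S$ and put $\gamma=2k\kappa$. Appending $X^*$ to the chosen sequence multiplies $Z_u$ by $1-w+w\exp(x_u)$, where $x_u=\mu v_u(X^*)-\ln Z_u$. By optimality, this raises $\Psi$ by at most $\gamma$.

For fake rows, the multiplier is at least $1-w$. For genuine rows, use convexity of $x\mapsto\ln(1-w+w\exp x)$. With $\bar x=(\mu V^*-\Psi_{\mathcal U})/n$, we get

$$\gamma\ge n\ln(1-w+w\exp\bar x)+e\ln(1-w).$$

- If $e\le n$, then $w=1/2$ and the first logarithm is at least $\bar x/2$. So $n\bar x\le2\gamma+2e\ln2\le2\gamma+2n\ell$.
- If $e>n$, then $w=n/n'$. The first logarithm is at least $\bar x-\ell$, and the last term is at least $-n$. So $n\bar x\le\gamma+n\ell+n\le\gamma+3n\ell$.

In both cases,

$$\Psi_{\mathcal U}\ge\mu V^*-2\gamma-3n\ell.\tag{4}$$

**Comparison with $X^*$ alone:** The one-term sequence $(X^*)$ has $\Psi\ge\mu V^*$. A fake row has at most $b$ ratings, so it contributes at most $\mu b$ to $\Psi$ for any sequence. Optimality gives

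$$\Psi_{\mathcal U}-\gamma L\ge\mu V^*-\gamma-\mu eb.\tag{5}$$

We have $J\le2k\ln n'\le\gamma$. Combine (4) and (5) with weights $1-J/\gamma$ and $J/\gamma$:

$$\Psi_{\mathcal U}-JL\ge\mu V^*-2\gamma-3n\ell-\mu ebJ/\gamma.\tag{6}$$

To bound the last term, put $\epsilon=e/n$. The entropy bound on binomial coefficients gives

$$\frac1k\ln\binom{s+k}k\le\ln\Big(1+\frac sk\Big)+\frac sk\ln\Big(1+\frac ks\Big).$$

The right side decreases in $k/s$, and $k/s\ge\epsilon$. Also $b\le\kappa$ and $\epsilon\ln(1+1/\epsilon)\le\min\{1,\sqrt\epsilon\}\le2\sqrt\ell$. Therefore

$$\frac{\mu ebJ}\gamma\le\eta n\big(\epsilon\ln(1+1/\epsilon)+\ell\big)\le\eta n(2\sqrt\ell+\ell)\le n(\eta^2+2\ell).$$

**Conclusion:** By (3) and (6), on $\mathcal S$ we have

$$\lambda H\ge\mu V^*-5nN\xi-n\eta^2-W.$$

Off $\mathcal S$ we have $H\ge0$. Take expectations and use $\mathbb EW\le1\le nN\xi$:

$$\mathrm{Prec}\ge(1-\eta)(1-\delta_k)p-\frac{6\xi}\eta-\frac\eta N\ge p-\delta_k-2\eta-\frac{6\xi}\eta.$$

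Finally, $2\eta+6\xi/\eta=4\sqrt{3\xi}\le7\sqrt\xi$. ∎

## B Proof of Theorem 2

Here and in Appendix C, all ratings have the same score. We draw a random instance and bound averages, which yields a fixed bad instance for each defense. The base algorithm is fixed in advance and knows which labels play which role.

**Lemma 1 (Storing a key).** *Let $m\ge8$ and $\nu\ge1$. Let $B$ be a group of $g$ users, where $3\nu n/s\le g\le n$. A string of $\lceil gs\beta/(288\nu n)\rceil$ bits can be stored in their rows using at most $m/2$ items and $\lceil b/8\rceil$ ratings per user, with the following property. If $B\subseteq\mathcal U$, each bit can be read from the fitting ratings of a uniform $s$-subset of $\mathcal U$, except with probability $\exp(-\nu)$. Whether a bit is read is independent of the string and of the other users' ratings.*

*Proof.* Put $b'=\lceil b/8\rceil$ and $a=\lfloor\log_2(m/(2b'))\rfloor$. Reserve $b'$ blocks of $2^a$ items. Rating one item in each block encodes $b'a$ bits. Since $m/(2b')\ge\max\{2,m/(2b)\}$, we have $a\ge\frac16\log_2(2m/b)$, and so $b'a\ge\beta/48$.

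Form $\lfloor g/t\rfloor\ge gs/(6\nu n)$ teams of $t=\lceil2\nu n/s\rceil$ users. All members of a team encode the same $b'a$ bits. A bit is missed only if no sampled member of its team has the relevant rating as a fitting rating. By the comparison theorem, this has probability

$$\mathbb E\,2^{-|X\cap\text{team}|}\le\big(1-t/(2n)\big)^s\le\exp(-\nu).\qquad∎$$

To store a key in a fake group, the attacker writes these rows and deletes each rating with probability $1/4$. The result is distributed like the training rows of a genuine group with that key.

**The instance:** Let $L\ge8$ be an integer to be chosen, and put $q=\lceil3\log_2L\rceil$ and $Q=2^q$. Take groups $B_1,\dots,B_L$ of size $g=\lfloor\min(e,n)/L\rfloor$, and a set $O$ of $n-g$ ordinary users. All other rows are empty. Choose $j$ uniformly and set $\mathcal U=O\cup B_j$.

Outside the key items, reserve $LN$ blocks of $Q$ items. In each block, each ordinary user independently has a uniformly random *favorite*, which it rates. It rates each other item of the block independently with probability $1/L$.

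The key $K_j$ lists all favorites and has at most $nLNq$ bits. Store it in $B_j$ by Lemma 1 with $\nu=L$. The hypotheses of (a) leave enough room once $C_\delta$ is large in terms of $L$.

**The benchmark:** The base algorithm ranks first those favorites of $u$ that it can read. Its number of hits is at least $\min\{N,\text{number of test favorites}\}$ minus the number of unread favorites. By (1) and Lemma 1, an ordinary user's average benchmark is at least

$$1-\exp(-L/32)-Lq\exp(-L).$$

Ordinary users make up at least a $1-1/L$ fraction of $\mathcal U$.

**The attack:** Let $R$ be the training matrix of $O$. For each $i\ne j$, the attacker independently draws $K_i$ from the conditional law of $K_j$ given $R$, and stores it in $B_i$.

Given $R$, the keys are independent and identically distributed. So $j$ is independent of $M'$ and the keys together. We may reveal all keys to the defense.

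**The defense's precision:** Fix $u\in O$. For a non-training item $x$ of $u$, let $c_x$ count the keys that name $x$ as a favorite of $u$. If the true key names $x$, then $x$ is a test item. Otherwise it is one with probability at most $1/(4L-3)\le1/L$. Given the defense's view, the probability that $x$ is a test item is therefore at most

$$\frac{c_x+1}L\le\frac1L\Big(2+\binom{c_x}2\Big).$$

Given $R$, all non-training items in a block are equally likely to be the favorite. Hence two given keys name the same non-training item of a given block with probability at most

$$\frac14\,\mathbb E\,\frac1{1+\mathrm{Bin}(Q-1,\,1-3/(4L))}\le\frac1{4Q(1-3/(4L))}\le\frac1Q.$$

It follows that $\mathbb E\sum_x\binom{c_x}2\le LN\binom L2/Q\le N/2$. The defense gets at most $3N/L$ expected hits for $u$. Including the users in $B_j$, its average precision is at most $4/L$.

For $L$ large in terms of $\delta$, the average of $(1-p)+\mathrm{Prec}$ is at most $\delta$. This proves (a).

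For (b), give ratings to only one user in $O$. The key then has $LNq$ bits. Since $\beta\ge N\ln2$, it fits under the hypotheses of (b). The per-user estimates above are unchanged. ∎

## C Proof of Theorem 3

We prove two bounds under the assumptions $b\ge CN$ and $es/n'\ge C$.

- **(I)** If $es\beta/n^2\ge\min\{1,e/n\}$, then $\mathrm{Loss}^*=\Omega\big(\min\{1,\sqrt{es\beta/(n^2N)}\}\big)$.
- **(II)** If $e\ge n$, then $\mathrm{Loss}^*=\Omega\big(\min\{1,\sqrt{\ell/N}\}\big)$.

These imply the theorem. If $s\beta\ge n$, then (I) applies and $\ell\le es\beta/n^2$. If $e\ge n$, then (II) applies, and either (I) also applies or $es\beta/n^2<1\le2\ell$.

**Signed entries:** Let $A\ge8$ be a large integer constant, and put $\zeta=\exp(-AN/32)\le1/100$. We choose $A$ first and then $C\ge2(A+2)$.

An ordinary user has $AN$ *neutral* items of sign $0$, and $N$ or $2N$ *signed* items of sign $\pm1$. It rates no others. These items are disjoint from the key items.

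Signed entries are grouped into *cells* of at most $r$ entries that share a sign. Put $\Delta=1/(200\sqrt r)$. An entry of sign $z$ is rated independently with probability $4\rho/(1+3\rho)$, where $\rho=1/2+z\Delta$. Direct calculation gives two facts:

- The entry is a training rating with probability $\tau_z=3\rho/(1+3\rho)\in[0.59,0.61]$, and $0.9\Delta\le\tau_+-\tau_-\le\Delta$.
- Given that it is not a training rating, it is a test rating with probability $1/2+z\Delta$.

Let $P_+$ and $P_-$ be the laws of a cell's training pattern under the two signs. The KL divergence per entry is at most $5\Delta^2$. By Pinsker's inequality,

$$\mathrm{TV}(P_+,P_-)\le2\Delta\sqrt r=1/100.\tag{7}$$

**Reduction to the bias of a list:** Define the *bias* of a list to be the sum of the signs of its items. Our attacks use only signs, training patterns and fresh coins. So the expected number of hits of a list is half its expected number of neutral and signed items, plus $\Delta$ times its expected bias.

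The base algorithm will *flag* at most $N$ signed items. It ranks these first, then the neutral items, then the other signed items, and then everything else. Its list contains as many neutral and signed items as any legal list can. By (1), it contains an unflagged signed item with probability at most $\zeta$.

In both constructions we verify two statements, on average over genuine ordinary users:

1. The flagged non-training items have expected total sign at least $N/12$.
2. The defense's list has expected bias at most $N/50$.

The average precision loss on those users is then at least

$$\Delta\Big(\frac1{12}-\zeta-\frac1{50}\Big)\ge\frac\Delta{20}.\tag{8}$$

### C.1 Proof of (I)

**Layout:** Set

$$g=\min\{e,\lfloor n/2\rfloor\},\qquad L-1=\min\{\max(1,\lfloor e/n\rfloor),\lfloor n/2\rfloor\},\qquad h=\Big\lfloor\frac n{2(L-1)}\Big\rfloor.$$

Take key groups $B_1,\dots,B_L$ of size $g$. For each unordered pair $\{i,j\}$, take a set $U_{ij}$ of $h$ ordinary users. All other rows are empty.

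In *world $j$*, the genuine users are $B_j$, the sets $U_{ij}$ for $i\ne j$, and enough empty rows to make $n$. At least $n/4$ of them are ordinary. The number of other non-empty rows is $(L-1)g+\binom{L-1}2h\le e$. We choose the world uniformly.

Group $B_j$ stores a key $K_j\in\{\pm1\}^D$, where $D=\lceil gs\beta/(288n)\rceil$. Lemma 1 applies with $\nu=1$, because $g\ge\min(e,n)/3\ge Cn/(3s)$. Members of key groups also rate every neutral item. No row has more than $b$ ratings.

Users in $U_{ij}$ have $N$ signed items on *side $i$* and $N$ on *side $j$*. Split the $hN$ entries of each side into cells numbered $1,\dots,D$, each of size at most $r=\lceil hN/D\rceil$. Some cells may be empty.

We have $g(L-1)=\Omega(\min\{e,n^2\})$ and $s\beta=\Omega(N)$. So for an absolute constant $c_1>0$ that does not depend on $A$,

$$\Delta\ge c_1\min\big\{1,\sqrt{es\beta/(n^2N)}\big\}.\tag{9}$$

**All worlds look the same:** Define a reference law for the keys and $M'$ as follows. Draw independent uniform keys. In every $U_{ij}$, give cell $d$ of side $j$ the sign $K_{j,d}$, and likewise for side $i$. Generate all rows, and delete each rating with probability $1/4$.

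In world $j$, draw $K_j$ and hidden keys $\widetilde K_i$, for $i\ne j$, independently and uniformly. In $U_{ij}$, side $j$ follows $K_j$, and side $i$ follows $\widetilde K_i$.

Consider cell $d$ of side $i$ in $U_{ij}$. Let $y$ be its training pattern, and let $z=\widetilde K_{i,d}$. The attacker sets

$$K_{i,d}=-z\quad\text{with probability }\min\{1,P_{-z}(y)/P_z(y)\},$$

and sets $K_{i,d}=z$ otherwise.

For each $y$, the two directions of a flip have the same joint probability, namely $\frac12\min\{P_+(y),P_-(y)\}$. Hence $(K_{i,d},y)$ has the same law as $(\widetilde K_{i,d},y)$. By (7), the flip fails to occur with probability at most $1/100$.

The attacker now generates the fake rows from $K_1,\dots,K_L$ as in the reference law. In every world, the keys and $M'$ then have exactly the reference law.

**The defense:** Fix $u\in U_{ij}$ and an item $x$ in cell $d$ of side $j$. This user is genuine in worlds $i$ and $j$.

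In world $j$, the sign of $x$ is $K_{j,d}$. In world $i$, it is $-K_{j,d}$ except with probability $1/100$. The expectation of $\mathbf 1[x\in\mathcal T_u]\,K_{j,d}$ is the same in both worlds. The two expected contributions of $x$ to the bias therefore sum to at most $2/100$.

Side $i$ is symmetric. Summing over the $2N$ signed items and averaging over the two worlds gives statement 2.

**The benchmark:** On a clean sample, all sampled key users belong to one group $B_j$, which their labels identify. The base algorithm flags the items on side $j$ whose bit it reads as $+1$.

Each item on that side is flagged with probability at least $1/4$. Given this, it is a non-training item with probability at least $1/3$. This gives statement 1.

For key users, the base algorithm ranks the neutral items first and has precision at least $1-\zeta$ by (1). The defense can gain at most $\zeta$ on them, and nothing on empty rows. By (8), the average loss is at least

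$$\Delta/80-(g/n)\zeta.$$

The hypothesis of (I) and (9) give $\Delta\ge c_1(g/n)/\sqrt N$. Choose $A$ so that $\zeta\le c_1/(160\sqrt N)$ for all $N\ge1$. The loss is then at least $\Delta/160$, and (9) proves (I).

### C.2 Proof of (II)

**Layout:** Put $D=\min\{N,\lfloor\log_2(1+e/n)\rfloor\}$ and $r=\lceil N/D\rceil$. Then $\Delta=\Omega(\min\{1,\sqrt{\ell/N}\})$. Split $N$ signed items into $D$ cells with sizes between $r/2$ and $r$.

Assign *types* $z_u\in\{\pm1\}^D$ to the first $2^Dn$ rows uniformly at random, with exactly $n$ rows of each type. Cell $d$ of row $u$ has sign $z_{u,d}$. The remaining rows are empty.

Independently choose one type uniformly to be genuine. The attacker generates the rows of the other types by the same rules, including deletion of test ratings. The genuine type is then independent of the assignment and of $M'$. We may therefore average the defense's bias over all $2^Dn$ rows.

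**The defense:** Fix $u$ and $d$, and condition on $z_{u,d}=+1$. Choose uniformly a row whose type differs from $z_u$ only in coordinate $d$, and swap the two types. The result is a uniform assignment conditioned on $z_{u,d}=-1$.

Only two cells change sign. By (7), the laws of $M'$ under the two conditions are within total variation distance $2/100$. Each signed item thus contributes at most $1/100$ to the expected bias, which gives statement 2.

**The benchmark:** The base algorithm estimates each coordinate of the genuine type from the fitting ratings of $X\setminus\{u\}$. It has at least $(s-1)r/2$ independent entries per coordinate. Their rating probabilities under the two signs differ by at least $0.6\Delta$.

By Hoeffding's inequality, thresholding at the midpoint errs with probability at most $\exp(-0.09(s-1)r\Delta^2)$. This is at most $1/100$ for large $C$, because $r\Delta^2$ is an absolute constant and $s\ge C$.

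The algorithm flags the cells estimated to be positive. Given the type, these estimates are independent of row $u$. The flagged non-training items therefore have expected total sign at least

$$N\Big(\tfrac12\cdot0.99\cdot0.39-\tfrac12\cdot0.01\Big)\ge N/12.$$

This gives statement 1. Every genuine user is ordinary, so (8) proves (II). ∎
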